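# On the Phase Space of Block Revocation: the Exact Threshold for Always-Online Miners with Known Hashing Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact hashing power at which a block-hiding miner can prevent the risk of revocation from vanishing with time, whatever protocol the other miners follow. In our model two or more standard nodes are always online and have exact clocks. Their hashing shares are public, and each knows which share is its own. Messages are anonymous, unrestricted in size, and relayed within a known delay $\Delta>0$. Signatures are available, but no keys are distributed in advance.

Let $p$ be the total standard share, $p_1$ the largest single standard share, and $q=1-p$ the attacker's share. If $q<p+p_1$, we give a protocol in which published blocks are permanently agreed upon after a wait $T$, except with probability exponentially small in $T$. If $q\ge p+p_1$, no protocol makes the worst-case failure probability tend to zero, even for the first block of the ledger. The threshold is $2/3$ when one pool does all the standard mining, and tends to $1/2$ as that power is dispersed.

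## 1. Introduction

A Bitcoin payment is never final with certainty. A miner may be building a secret branch that will one day replace the block containing it. The system is usable because the recipient controls this risk: against a sufficiently small attacker, waiting longer makes it as small as desired [1, 2].

Shomer [3] computed the probability that a block-hiding miner revokes a block, and charted hiding strategies by the miner's hashing power and her ability to attract other miners in a tie, a parameter taken from [4]. In the upper half of his phase space, $q\ge 1/2$, revocation is certain. He viewed this as a cost of having no central authority, and closed by asking what additions to the protocol could do about block hiding.

For the longest-chain rule, the threshold is now known for every network delay [5, 6]. That rule, however, makes little use of the fact that a hidden block arrives late. Several defences against selfish mining use arrival times or arrival order [7, 8], and a general protocol could use much more.

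The known arguments that an honest majority is necessary do not cover all such protocols. They rely on participants who join late [9], or on clients who cannot relay what they hear [10]. With always-online relaying participants and pre-distributed keys, any dishonest fraction below one can be tolerated [10, 11, 12]. Proof of work can replace those keys, at the price of an error probability fixed in advance [13, 14]. One can also preserve consistency against a majority by letting the ledger halt [10, 15].

In this paper we determine when Nakamoto's own guarantee, a risk that vanishes with waiting, can be provided by *any* protocol for always-online nodes with known shares and positive delay. It can be provided exactly when the attacker has less power than the standard miners together, with the largest of them counted twice.

## 2. Two guarantees

### 2.1 An error fixed in advance

The designer chooses $\varepsilon>0$ and builds a protocol that fails with probability at most $\varepsilon$. Nothing is promised after a failure, and nodes may disagree forever. A user who needs a smaller risk needs a different protocol.

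### 2.2 An error that vanishes with waiting

A single protocol runs, and each user chooses a waiting time $T$. The risk that the ledger changes afterwards tends to zero with $T$, uniformly over the attacker's strategies. Such a protocol must recover from every finite run of bad luck. It must also refuse to reopen an old decision when the attacker merely pretends that bad luck has occurred.

### 2.3 Our goal

We want the exact region of phase space in which the second guarantee is attainable. Section 4 shows that its two requirements conflict when $q\ge p+p_1$. Section 5 meets both when $q<p+p_1$.

## 3. Setup

### 3.1 The network

Time $t\ge0$ is continuous and is measured in mean block intervals. Fix $\Delta>0$, $n\ge2$ and shares $p_1\ge\dots\ge p_n\ge0$, with
$$p=\sum_i p_i\in(0,1),\qquad q=1-p.$$
These numbers are public. A node of share zero represents a merchant who follows the ledger without mining.

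**Nodes.** There are $n$ standard nodes and one attacker. Each standard node is online from time $0$, knows its own index, and has an exact clock and private randomness.

**Mining.** Node $i$ finds blocks as a Poisson process of rate $p_i$, and the attacker at rate $q$, all independently. A block consists of a payload chosen by its finder and a label, drawn afterwards uniformly from $[0,1]$. Blocks can be verified but not forged, and a label cannot be mentioned before it is drawn. Verification does not reveal who found the block.

**Messages.** Anyone may send messages, finitely many in bounded time. A block is a message, and messages may contain other messages. The network does not identify senders. A message arrives at its sender when it is sent, and only its first arrival at each node counts.

If a message arrives at one standard node at time $t$, it arrives at all of them by $t+\Delta$. Subject to this rule, the attacker chooses all arrival times. She sees at once what each standard node sends, and may withhold her own blocks indefinitely.

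**Signatures.** Anyone may generate signing keys. A signature under a standard node's key cannot be forged. No key is known in advance.

A *protocol* gives each standard node a program. The program chooses payloads, sends messages (finitely many in bounded time, if it receives finitely many), and maintains a *ledger*. A ledger is a finite sequence of distinct blocks that the node has mined or received, alone or inside other messages. It may be revised at any time. We impose no limit on computation or message size.

### 3.2 The probability of revocation

A block is *published* once it has arrived at a standard node as a message of its own. It is *settled at time $u$* if some fixed sequence ending in that block is a prefix of every standard ledger at all times $\ge u$. Define
$$\rho(T)=\sup_{\text{attacker strategies}}\Pr[\text{no block is settled at time }T].$$
The event says that, from time $T$ on, some ledger is empty at some moment or two different blocks appear as first entries. The function $\rho$ is non-increasing.

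**Theorem.** *In the model of Section 3.1:*

**(a)** *If $q<p+p_1$, there are a protocol and constants $C,c>0$ with the following property. For every attacker strategy and all $t,T\ge0$, with probability at least $1-Ce^{-cT}$, every block published by time $t$ is settled at time $t+T$.*

**(b)** *If $q\ge p+p_1$, every protocol has $\inf_T\rho(T)>0$.*

The protocol in (a) publishes standard blocks immediately, so it has $\rho(2T)\le Ce^{-cT}+e^{-pT}$. Hence $\rho(T)\to0$ is attainable if and only if $q<p+p_1$.

## 4. The Sliding Strategy

We prove (b). The attacker lets two groups of miners settle on different histories. She then replaces the members of one group, one at a time, until it coincides with the other. After each replacement she waits long enough that the new group is bound by the old group's decision.

Arranging copies of a protocol in a line is a classical device [16, 17]. What we add is the slow movement of hashing power along the line.

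### 4.1 A line of nodes

Let $q\ge p+p_1$, and suppose that some protocol has $\rho(T)\to0$. Choose $T_0>0$ and then an integer $N$ such that
$$\rho(T_0)\le\frac1{25},\qquad \frac{(N+1-n)\Delta}{n}>T_0.\tag{1}$$
Put $T_{-1}=0$, and choose $T_0<T_1<\dots<T_N$ recursively so that
$$e^{5T_{j-1}}\rho(T_j)\le\frac1{4N^2}\qquad(1\le j\le N).\tag{2}$$

Consider an experiment with nodes $x=1,\dots,N+n$ and no attacker. Node $x$ has the program and the share of the standard node $i\equiv x\pmod n$. A message sent by $x$ at time $t$ reaches $y$ at time $t+|x-y|\Delta/n$.

For $0\le j\le N$, the *window* $W_j=\{j+1,\dots,j+n\}$ contains one copy of each standard node. Windows are switched on as follows:

- $W_N$ is always on.
- For $j<N$, $W_j$ is on during $[T_{j-1},T_{j+1})$.

A node mines at the rate of its share while it belongs to a window that is on, and at rate zero otherwise. It is not told which is the case, and it runs its program throughout.

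At any time, at most two consecutive windows are on besides $W_N$. Consecutive windows differ by one node, so
$$\text{the total mining rate is at most }2p+p_1.\tag{3}$$

For $j<N$, let $A_j$ be the event that all ledgers in $W_j$ begin with one and the same block at both times $T_j$ and $T_{j+1}$. Let $A_N$ be the same event for $W_N$ at times $T_0$ and $T_N$.

**Lemma 1.** *Almost surely, at least one of $A_0,\dots,A_N$ fails.*

*Proof.* Suppose all hold, and let $\beta_j$ be the block given by $A_j$. Since $n\ge2$, the windows $W_j$ and $W_{j+1}$ share a node. Its ledger at time $T_{j+1}$ shows that $\beta_j=\beta_{j+1}$. Thus $\beta_0=\beta_N$, and this block is known in both $W_0$ and $W_N$ at time $T_0$.

Before $T_0$ only these two windows mine. By (1), nothing travels from either one to the other by time $T_0$. This is a contradiction. ∎

### 4.2 Every window could be the real network

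**Lemma 2.** *For $j\in\{0,N\}$, $\Pr[A_j\text{ fails}]\le1/5$. For $0<j<N$, $\Pr[A_j\text{ fails}]\le1/(2N)$.*

*Proof.* Let $S$ be the time at which $W_j$ is switched on. Let $U<U'$ be the two times in the definition of $A_j$.

Identify the real standard nodes with $W_j$. The attacker simulates all other nodes of the line and delivers every message with the delays of the experiment. This is allowed, because the arrival times of a message at two nodes of $W_j$ differ by less than $\Delta$.

She supplies the simulated nodes with blocks by dividing her hashing power among them and discarding any surplus.

- During $[S,U')$, each gets its rate in the experiment. Since $W_j$ is on, (3) shows that this takes at most $p+p_1\le q$.
- Before $S$, each gets half its rate in the experiment. This takes at most $(2p+p_1)/2\le q$.

After $U'$ she stops mining. If some block is settled at time $U$, then $A_j$ holds. So in this real execution $A_j$ fails with probability at most $\rho(U)$.

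Up to time $U'$, the experiment differs from this execution only in the mining rates before $S$. There, each rate in the experiment is at most twice the corresponding real rate, and the real rates sum to at most $1$. The change of measure in Appendix A.1 gives, in the experiment,
$$\Pr[A_j\text{ fails}]\le\sqrt{e^{5S}\rho(U)}.$$
For $j\in\{0,N\}$ we have $(S,U)=(0,T_0)$, and (1) applies. Otherwise $(S,U)=(T_{j-1},T_j)$, and (2) applies. ∎

The failure probabilities add up to less than $2/5+1/2<1$, contradicting Lemma 1. This proves (b). The strategies depend on the whole schedule $(T_j)$, but this causes no circularity, because $\rho$ bounds all strategies at once.

## 5. The Nomination Protocol

We prove (a). The condition $q<p+p_1$ is equivalent to $2p+p_1>1$, so the configuration behind (3) now needs more hashing power than exists.

In the protocol, nodes use their blocks to report what they saw and when. Node 1 nominates its own report, and the others support it by giving similar ones. Node 1 is not a recognisable authority, since the attacker can nominate reports in exactly the same form.

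Set
$$\delta=\min\Big\{\frac{p_1}2,\frac{2p+p_1-1}8\Big\},\quad m=\Big\lceil\frac4{p_1}\Big\rceil,\quad G=(4m+3)\Delta,\quad L=1+\frac{2(G+\Delta)}\delta.$$

### 5.1 Views

A *view* $X$ is a set of messages with nonnegative arrival times, finitely many before any given time. Write $X(M)$ for the arrival time of $M$, with $X(M)=\infty$ if $M$ is absent. Let $X|u$ be the part of $X$ with arrival times less than $u$. Define
$$d_u(X,Y)=\sup_M\big|\min\{X(M),u\}-\min\{Y(M),u\}\big|.$$
This satisfies the triangle inequality, is non-decreasing in $u$, and has $d_u(X,X|u)=0$.

Let $X_i$ be the true view of node $i$. The delay bound gives
$$d_u(X_i,X_{i'})\le\Delta\qquad\text{for all }i,i',u.\tag{4}$$
A view quoted in a message may have false arrival times, but it cannot contain forged blocks or signatures.

### 5.2 Ballots and certificates

Each integer $s\ge0$ is a *slot*, and will contribute one segment of the ledger. All slots run in parallel and forever. Slot $s$ has rounds $r=1,2,\dots$. Round $r$ runs from $a_r$ to $a_{r+1}$, where
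$$a_r=s+(2^{r-1}-1)L,\qquad \ell_r=a_{r+1}-a_r=2^{r-1}L,\qquad b_r=a_{r+1}-G.$$
We suppress $s$ when it is fixed. In round $r$, the word "within" refers to the distance $d_{a_r}$.

A standard node publishes each of its blocks immediately. The payload lists the labels of all blocks that arrived at that node earlier. For each slot and round such that the block is mined in $[a_r,b_r]$, the payload also holds a *ballot* marked $(s,r)$:

- Node 1 casts the *nominating ballot* $(\kappa_r,X_1|a_r)$, where $\kappa_r$ is a public key it generates for this slot and round.
- Each node $i\ne1$ casts the *supporting ballot* $X_i|a_r$.

A block with several ballots marked $(s,r)$ is treated as having none.

A *candidate* is a pair $(\kappa,Y)$ of a key and a view with $Y=Y|a_r$. Distances to a candidate are distances to its view. A *certificate* for it consists of:

- $Q_1=\lceil(p_1-\delta)\ell_r\rceil$ distinct blocks with nominating ballot $(\kappa,Y)$;
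- $Q_2=\lceil\max\{0,p-p_1-\delta\}\ell_r\rceil$ distinct blocks with supporting ballots within $\Delta$ of $Y$.

To exclude blocks mined long in advance, call a block *$g$-fresh in $X$* if it lists every block whose arrival time in $X$ is less than $a_r-g$. This condition weakens as $g$ grows. By (4), every standard block carrying a ballot for the round is $\Delta$-fresh in $X_1$.

### 5.3 The board

The nodes need a common list of candidates. We use the signature chains of Dolev and Strong [11], with an earlier deadline for readers than for the signer, as in [12]. Keys are certified by work of graded freshness, in the spirit of [13].

A *relay of length $j$* for a candidate $z$ is a message containing:

- a certificate for $z$;
- signatures on $(s,r,z)$ under $j$ distinct keys;
- for each of these keys, a certificate for some candidate with that key.

A relay is *$g$-timely in $X$* if it arrives in $X$ by time $b_r+g$ and all the blocks making up these certificates are $g$-fresh in $X$.

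The *board* $B_r(X)$ is the set of candidates that have, for some $1\le j\le m$, a relay of length $j$ that is $4j\Delta$-timely in $X$. It depends only on $X|a_{r+1}$.

Node 1 has two duties in each round.

1. At time $b_r+\Delta$ it forms a certificate for its own candidate, from blocks that have arrived and are $\Delta$-fresh in $X_1$. It signs its candidate and sends the resulting relay of length 1. If no such certificate exists, it signs nothing in this round.
2. From then on, suppose it holds a relay of length $j$, with $1\le j<m$, that is $(4j+2)\Delta$-timely in $X_1$ and whose candidate it has not yet signed. It immediately adds its signature and its own certificate, and sends the resulting relay of length $j+1$.

Let $\Sigma_r$ be the set of candidates that node 1 signs in round $r$.

### 5.4 The ledger

For any view $X$, define its set of *neighbours*
$$\mathcal N_r(X)=\{z\in B_r(X):\ \text{some }z'\in B_r(X)\text{ is within }2\Delta\text{ of }z\text{ and within }\Delta\text{ of }X\}.$$
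A round-$r$ candidate $(\kappa,Y)$ is *returning* if $r\ge2$ and $Y|a_{r-1}$ is the view of some candidate on $B_{r-1}(Y)$. In words, by its own account it was on the previous board. This property does not depend on who evaluates it.

Fix a total order on candidates, and define views $O_r(X)$ recursively. Put $O_0(X)=X|s$. For $r\ge1$, select the first returning member of $\mathcal N_r(X)$, or its first member if none is returning. If the selected candidate is $(\kappa,Y)$, put
$$O_r(X)=O_{r-1}(Y).$$
If $\mathcal N_r(X)$ is empty, put $O_r(X)=O_{r-1}(X)$.

The view $O_r(X)$ depends only on $X|a_{r+1}$. Every neighbour is within $3\Delta$ of $X$, and $s\le a_r$. So by induction, in every execution,
$$d_s(O_r(X),X)\le3r\Delta.\tag{5}$$

At time $u$, node $i$ forms its ledger as follows. For each slot $s\le u$ it takes the largest $r\ge0$ with $a_{r+1}\le u$, and lists in order of label the blocks that are messages of $O_r(X_i)$. It concatenates these lists in order of $s$, keeping only the first occurrence of each block.

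### 5.5 Good rounds

Call a block *recent* for round $r$ if it is mined during $[a_r-\delta\ell_r,\,a_{r+1}]$. The round is *good* if:

- **(G1)** during $[a_r,b_r]$, node 1 mines at least $Q_1$ blocks and the other standard nodes together mine at least $Q_2$;
- **(G2)** there are at most $(1+2\delta)\ell_r$ recent blocks, including the attacker's;
- **(G3)** either $a_r\le\delta\ell_r$, or a standard block is mined during $[a_r-\delta\ell_r,\,a_r-\delta\ell_r/2]$.

These conditions depend only on the mining processes, and not on the attacker's strategy. Appendix A.2 shows that
$$\Pr[\text{round }r\text{ is not good}]\le4e^{-c_0\ell_r},\qquad c_0=\delta^2/18.\tag{6}$$

The threshold enters through part (iii) of the next lemma.

**Lemma 3.** *In a good round:*

*(i) Every block that is $G$-fresh in $X_1$ and known to node 1 before $a_{r+1}$ is recent.*

*(ii) At most $m$ candidates have certificates made of recent blocks.*

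*(iii) On those candidates, being within $2\Delta$ is an equivalence relation.*

*Proof.* (i) This is immediate if $a_r\le\delta\ell_r$. Otherwise, the standard block in (G3) reaches node 1 before $a_r-G$, since $\delta\ell_r/2>G+\Delta$. A $G$-fresh block lists its label, and so was mined after it.

(ii) Distinct candidates have disjoint sets of nominating blocks. By (G2), there are at most $(1+2\delta)/(p_1-\delta)\le4/p_1\le m$ of them.

(iii) Only transitivity needs proof. If it fails, there are three distinct candidates, two of which are more than $2\Delta$ apart. No supporting ballot is within $\Delta$ of both of these two. So their two supporting sets and the three nominating sets are pairwise disjoint. The number of recent blocks is then at least
$$3Q_1+2Q_2\ge(2p+p_1-5\delta)\ell_r\ge(1+3\delta)\ell_r,$$
contradicting (G2). ∎

The next lemma applies to views reported by the attacker as well as to true views.

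**Lemma 4.** *In a good round, $\Sigma_r$ contains node 1's candidate, and each of its members has a certificate made of recent blocks. Moreover, every view $X$ with $d_{a_{r+1}}(X,X_1)\le2\Delta$ has $B_r(X)=\Sigma_r$.*

*Proof.* By (G1) and (4), node 1 can form its certificate at time $b_r+\Delta$. All certificates that it signs or sends consist of blocks that are $G$-fresh in $X_1$ and known to it before $a_{r+1}$. These blocks are recent by Lemma 3(i).

Suppose that $g\ge0$ and $g+2\Delta<G$. If a relay is $g$-timely in one of $X,X_1$, it is $(g+2\Delta)$-timely in the other. Indeed, it arrives in the other by $b_r+g+2\Delta<a_{r+1}$. Also, a block arriving in the other before $a_r-g-2\Delta$ arrives in the first before $a_r-g$, so it is listed as required.

Let $z\in\Sigma_r$. For some $1\le j\le m$, node 1 sent a relay for $z$ of length $j$ that is $(4j-2)\Delta$-timely in $X_1$. This relay is $4j\Delta$-timely in $X$, so $z\in B_r(X)$.

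Conversely, let $z\in B_r(X)$, witnessed by a relay of length $j\le m$. If $\kappa_r$ is one of its signing keys, then $z\in\Sigma_r$ by unforgeability.

Otherwise, the relay is $(4j+2)\Delta$-timely in $X_1$, so its certificates consist of recent blocks. Its $j$ keys, together with $\kappa_r$, belong to $j+1$ distinct candidates with such certificates. Lemma 3(ii) gives $j<m$, and so node 1 signs $z$ by its second duty. ∎

In a good round, let $H_r\subseteq\Sigma_r$ be the equivalence class of node 1's candidate. It consists of the members of $\Sigma_r$ within $2\Delta$ of $X_1$.

**Lemma 5 (one good round gives agreement).** *Let round $r$ be good. Suppose $d_{a_{r+1}}(X,X_1)\le2\Delta$ and $X$ is within $\Delta$ of some $z_0\in H_r$. Then $\mathcal N_r(X)=H_r$ and $O_r(X)=O_r(X_1)$. In particular, this holds for every true view $X_i$.*

*Proof.* By Lemma 4, $B_r(X)=\Sigma_r$. Any member of $\Sigma_r$ within $\Delta$ of $X$ is within $2\Delta$ of $z_0$, and so lies in $H_r$. Since $H_r$ is an equivalence class, $\mathcal N_r(X)\subseteq H_r$. Taking $z'=z_0$ in the definition of $\mathcal N_r(X)$ gives the reverse inclusion.

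By (4), every $X_i$ satisfies the hypotheses, with node 1's candidate as $z_0$. Thus $X$ and $X_1$ have the same nonempty set of neighbours, and they select the same candidate. ∎

**Lemma 6 (the next good round preserves it).** *If $r\ge2$ and rounds $r-1$ and $r$ are good, then $O_r(X_1)=O_{r-1}(X_1)$.*

*Proof.* By Lemma 4 for round $r-1$, node 1's round-$r$ candidate is returning. So the candidate $(\kappa,Y)$ selected from $\mathcal N_r(X_1)=H_r$ is returning too. Membership in $H_r$ gives
$$d_{a_r}(Y,X_1)\le2\Delta.\tag{7}$$

By (7) and Lemma 4, $B_{r-1}(Y)=\Sigma_{r-1}$. As $(\kappa,Y)$ is returning, some $z_0\in\Sigma_{r-1}$ has view $Y|a_{r-1}$. Since $d_{a_{r-1}}\le d_{a_r}$, (7) also shows that $z_0\in H_{r-1}$.

In round $r-1$, the distance from $Y$ to $z_0$ is zero. Lemma 5 for that round therefore applies to $Y$, and
$$O_r(X_1)=O_{r-1}(Y)=O_{r-1}(X_1).\qquad∎$$

Neither lemma assumes anything about earlier rounds. This is how the protocol recovers from bad luck.

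### 5.6 Block revocation after a wait $T$

By enlarging $C$, we may assume that $T$ is large enough that
$$T\ge2L,\qquad \big(1+3\log_2(T/2+2)\big)\Delta<T/2-1.\tag{8}$$
Put $u=t+T$ and $s^*=\lfloor t+T/2\rfloor$. For each slot $s\le s^*$, let $r_s$ be its last round completed by time $u$. Then $r_s\ge1$, and this round has length greater than $(u-s)/4$.

Let $E$ be the event that, in every slot $s\le s^*$, all rounds $r\ge r_s$ are good. Summing (6) as in Appendix A.3 gives
$$\Pr[E\text{ fails}]\le Ce^{-c_0T/8},$$
with $C$ independent of $t$.

On $E$, Lemmas 5 and 6 show that in each slot $s\le s^*$, the view $O_r(X_i)$ is the same for all $i$ and all $r\ge r_s$. These slots therefore produce a fixed prefix of every standard ledger from time $u$ onwards.

It remains to show that this prefix contains every block $\beta$ published by time $t$. We have $X_1(\beta)\le t+\Delta$. In slot $s^*$, the round $r=r_{s^*}$ satisfies $r\le\log_2(T/2+2)$, because $L\ge1$. By (8),
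$$X_1(\beta)+3r\Delta<s^*.$$
By (5), $\beta$ is a message of $O_r(X_1)$, so it lies in the prefix. This proves (a), with $c=\delta^2/144$. ∎

## 6. The $\sigma,q$ phase space

### 6.1 The boundary

Let $\sigma=p_1/p$ be the fraction of the standard power held by the largest standard miner. In our model, the risk of revocation can be made to vanish exactly when
$$q<q^*(\sigma)=\frac{1+\sigma}{2+\sigma}.$$

| $\sigma$ | $\to0$ | $0.1$ | $0.3$ | $0.5$ | $1$ |
|---|---|---|---|---|---|
| $q^*$ | $\to50\%$ | $52.4\%$ | $56.5\%$ | $60\%$ | $66.7\%$ |

Shomer proposed measuring a miner by her influence on the network, of which hashing power is only one component. For the guarantee studied here, the ratio $q/(p+p_1)$ plays that role, with critical value $1$.

### 6.2 Dispersed miners

**Corollary.** *Let $1/2<q<1$ and $\Delta>0$. If the standard power is divided equally among $n\ge\max\{2,\,p/(q-p)\}$ nodes, every protocol in the model of Section 3.1 has $\inf_T\rho(T)>0$.*

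*Proof.* Here $p_1=p/n\le q-p$, so part (b) applies. ∎

For example, against an attacker with $51\%$ of the power, 25 equal standard miners cannot make the risk vanish. No rule based on arrival times, penalties for late branches, or checkpoints made by the nodes themselves changes this.

### 6.3 Comments

- **The delay.** The boundary is the same for every $\Delta>0$. At $\Delta=0$ all standard views coincide, and ordering blocks by arrival time and then by label works for every $q<1$.
- **Ties.** Part (a) lets the attacker choose all arrival times within the delay bound. It therefore holds whatever fraction $\gamma$ of the standard miners she can reach first.
- **The size of the remaining risk.** The positive constant in (b) depends on the protocol and may be extremely small. There is no conflict with [13, 14], whose error is fixed in advance. Part (b) says that waiting cannot remove such an error.
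- **The cost of the protocol.** It uses the values of $p$, $p_1$ and $\Delta$, and needs the largest standard miner to take the nominating role. Its payloads grow with the history. It locates the boundary, and we make no claim that it is practical. We do not analyse mining incentives.

## 7. Summary and Conclusions

For always-online nodes with known shares, anonymous messages and positive delay, waiting can make block revocation arbitrarily unlikely exactly when $q<p+p_1$. Below this threshold, the risk can be made to fall exponentially.

Both halves of the proof rest on the same count. To maintain a rival history, the attacker needs power $p$. To carry that history across the network, she needs a further $p_1$, since she must run each miner alongside its replacement. The familiar threshold of one half is the limit in which this second cost disappears.

It remains open whether the region between $1/2$ and $q^*(\sigma)$ can be reached with short messages, and what the boundary is when the shares change over time.

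## Appendix A. Calculation Details

### A.1 The change of measure

In Lemma 2, let $\mu_x(t)$ and $\nu_x(t)$ be the mining rates of node $x$ in the experiment and in the real execution. They agree on $[S,U')$. Before $S$ we have $\mu_x\le2\nu_x$ and $\sum_x\nu_x\le1$.

All other randomness has the same law in the two settings. Up to time $U'$, the density of the experiment with respect to the real execution is therefore the Poisson likelihood ratio
$$D=\exp\Big(\sum_x\int_0^S(\nu_x-\mu_x)\,dt\Big)\prod_{(x,t)}\frac{\mu_x(t)}{\nu_x(t)}\le e^S2^K.$$
The product is over the $K$ mining events of line nodes before $S$. In the real execution $K$ is Poisson with mean at most $S$, so
$$\mathbb E_\nu D^2\le e^{2S}\,\mathbb E_\nu4^K\le e^{5S}.$$
By Cauchy–Schwarz, $\Pr_\mu[A]\le(e^{5S}\Pr_\nu[A])^{1/2}$ for every event $A$ determined by time $U'$.

### A.2 The probability of a good round

For a Poisson variable of mean $\mu$, each tail at distance $x$ has probability at most $\exp(-x^2/(2(\mu+x)))$. Write $\ell=\ell_r$.

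Since $G\le\delta\ell/2$, the two counts in (G1) have means at least $(p_1-\delta/2)\ell$ and $(p-p_1-\delta/2)\ell$. The second requirement is vacuous if $Q_2=0$. The count in (G2) has mean at most $(1+\delta)\ell$.

Each of these three failures needs a deviation of at least $x=\delta\ell/2\le\ell/4$ from a mean of at most $2\ell$. Each therefore has probability at most $e^{-\delta^2\ell/18}$. Condition (G3) fails with probability at most $e^{-p\delta\ell/2}\le e^{-\delta^2\ell}$. Adding the four bounds gives (6).

### A.3 The sum over slots

In a given slot, successive round lengths increase by at least $L\ge1$. In slot $s=s^*-k$, round $r_s$ has length greater than $(T/2+k)/4$. Hence
$$\Pr[E\text{ fails}]\le\sum_{k\ge0}\frac{4e^{-c_0(T/2+k)/4}}{1-e^{-c_0}}=\frac{4e^{-c_0T/8}}{(1-e^{-c_0})(1-e^{-c_0/4})}.$$

## Bibliography

[1] S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.

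[2] M. Rosenfeld. Analysis of hashrate-based double spending. arXiv:1402.2009.

[3] A. Shomer. On the phase space of block-hiding strategies in Bitcoin-like networks. arXiv:1402.4233.

[4] I. Eyal and E. G. Sirer. Majority is not enough: Bitcoin mining is vulnerable. *Financial Cryptography*, 2014.

[5] A. Dembo, S. Kannan, E. N. Tas, D. Tse, P. Viswanath, X. Wang and O. Zeitouni. Everything is a race and Nakamoto always wins. *ACM CCS*, 2020.

[6] P. Gaži, A. Kiayias and A. Russell. Tight consistency bounds for Bitcoin. *ACM CCS*, 2020.

[7] R. Zhang and B. Preneel. Publish or perish: A backward-compatible defense against selfish mining in Bitcoin. *CT-RSA*, 2017.

[8] M. Mueller-Frank, M. Pan and O. Tamuz. Decentralized equilibrium for Bitcoin mining. arXiv:2604.06092.

[9] R. Pass and E. Shi. Rethinking large-scale consensus. *IEEE CSF*, 2017.

[10] S. Sridhar, E. N. Tas, J. Neu, D. Zindros and D. Tse. Consensus under adversary majority done right. arXiv:2411.01689.

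[11] D. Dolev and H. R. Strong. Authenticated algorithms for Byzantine agreement. *SIAM Journal on Computing* 12, 1983.

[12] V. Buterin. A guide to 99% fault tolerant consensus. Online note, 2018.

[13] M. Andrychowicz and S. Dziembowski. PoW-based distributed cryptography with no trusted setup. *CRYPTO*, 2015.

[14] J. Katz, A. Miller and E. Shi. Pseudonymous broadcast and secure computation from cryptographic puzzles. IACR ePrint 2014/857.

[15] J. D. Leshno, R. Pass and E. Shi. Can open decentralized ledgers be economically secure? IACR ePrint 2023/1516.

[16] M. J. Fischer, N. A. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1, 1986.

[17] J. A. Garay, J. Katz, C.-Y. Koo and R. Ostrovsky. Round complexity of authenticated broadcast with a dishonest majority. *FOCS*, 2007.
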